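\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Polarize First, Communicate Later:\\ The Minimax Speedup of Decentralized Muon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
Many distributed versions of Muon apply the matrix sign to a private momentum and communicate only afterwards. We determine how much such a method can gain from $N$ nodes when everything after the matrix sign is designed optimally. The nodes share one objective, the noise is Gaussian, and communication is unrestricted. For matrices of polynomially large size the gain is at most an absolute constant: every such method needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ rounds, which is what one node needs. For matrices of fixed size we prove upper and lower bounds that match in $N$ and $\sigma$. With one momentum buffer and strong noise, the optimal worst-case speedup is linear exactly when the smaller side $r$ of the matrix is at most $7$. For $r\ge8$ it is $N^{2/(q-2)}$, where $q=2\log_2r+O(1)$ is a Radon--Hurwitz number. With arbitrary prescribed linear filters and $r\ge2$, linear speedup lasts until $N\asymp(\sigma/\varepsilon)^{4/q}$, compared with $(\sigma/\varepsilon)^2$ when averaging comes first. For large matrices, a system that pools raw gradients within groups gains only the size of one group, however many groups it has.
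\end{abstract}

\section{Introduction}

The main statistical reason to train on a network is linear speedup: $N$ nodes draw $N$ times as many samples, and should need $N$ times fewer rounds. For decentralized SGD this holds after a transient that depends on the graph \cite{lian,lu,yuan}. The argument uses the fact that an average of updates is the update of the averaged gradient. Muon \cite{jordan} lacks this property. It replaces a momentum matrix with reduced SVD $U\Sigma V^\top$ by its polar factor
\[
\msgn(U\Sigma V^\top)=UV^\top,\qquad \msgn(0)=0 .
\]
A distributed version must therefore decide whether to communicate before or after this operation.

Both orders are in use. DeMuon \cite{demuon} and SUDA--Muon \cite{suda} track the network's momentum and then polarize it. MuLoCo \cite{muloco}, LocalMuon \cite{fedmuon} and SignMuon \cite{signmuon} polarize private momenta, so that no raw gradient crosses the network. We call the second order \emph{polarize-first}.

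Zhang, Kong, Geng and Huang \cite{suda} proposed that this order is a structural boundary at which linear speedup is lost. Their evidence \cite[Proposition 6]{suda} is a comparison of two recursions without momentum, at a common stepsize $\alpha$, on a $2\times1$ quadratic. Its lower bound $\Omega((\sigma/\alpha)\log(1/\varepsilon))$ stops depending on $\sigma$ if one takes $\alpha=\sigma/2$. It does not exclude a repair by tuning, by momentum, or by a better aggregation rule. Three questions remain.
\begin{itemize}
\item \textbf{Q1:} Can any communication backbone or aggregation rule restore linear speedup after local polarization?
\item \textbf{Q2:} For matrices of a given size, what is the best possible speedup?
\item \textbf{Q3:} How much averaging must precede polarization to obtain a given speedup?
\end{itemize}

We treat these as questions of minimax complexity and prove the following.
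\begin{itemize}
\item \textbf{C1:} For matrices of polynomial size, $N$ polarize-first nodes are no faster than one node, up to an absolute constant (Theorem~\ref{thm:large}). The bound covers all randomized decision rules, with no span condition and no bound on the iterates. This answers Q1.
\item \textbf{C2:} For every fixed matrix size we find the optimal dependence on $N$ and on the noise level, both for one momentum buffer and for general linear filters (Theorem~\ref{thm:fixed}). The matching method works for every Gaussian covariance. It uses rare messages as well as the average message. This answers Q2.
\item \textbf{C3:} If raw gradients are pooled within groups of $s$ nodes, then for large matrices the optimal speedup is $\Theta(s)$ (Corollary~\ref{cor:groups}). This answers Q3 for such hierarchical systems.
\end{itemize}

\section{Related Work}

\subsection{Distributed Muon}

Methods that mix gradients before polarization attain linear speedup in the leading term. This is proved for FedMuon \cite{fedmuon} and DeMuon \cite{demuon}, and \cite{suda} gives a topology-free leading term for a family of backbones. Without such mixing, heterogeneous objectives can make the iterates stall \cite{fedmuon,suda}. That obstruction is absent here because all nodes have the same objective. Existing analyses of locally polarized updates concern particular rules: \cite{signmuon} proves convergence of a majority vote under an alignment assumption, and \cite{replica} studies the covariance of the updates being averaged. We know of no earlier lower bound that covers every aggregation rule.

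\subsection{Sign and Polar Maps under Noise}

Majority vote over signs benefits from additional workers under symmetric unimodal noise \cite{bernstein}. Skewed noise can defeat sign descent, and error feedback \cite{karimireddy} and added noise \cite{median} are known remedies. For the polar map, Xie \cite{xie} studies Gaussian smoothing of the mean update under nondegenerate covariance, and Li et al.\ \cite{denoise} compare temporal averaging before and after polarization. Our lower bounds use Gaussian noise, which is the favorable case for signs. The obstruction comes from noncommuting noise matrices.

\subsection{Complexity Lower Bounds}

Lower bounds are known for decentralized optimization \cite{lu,yuan} and for nuclear-norm stationarity \cite{zhanglin,hubler}. They allow access to raw gradients and so do not measure the cost of polarizing first. Our construction for large matrices borrows the chain of hidden directions and the radial compression of Carmon et al.\ \cite{carmon}. From Arjevani et al.\ \cite{arjevani} it borrows the idea of placing noise at the front of the chain. We need a different chain, because its links must occupy separate matrix blocks while the smoothness constant stays bounded. The topological input for fixed size is the theorem of Adams, Lax and Phillips \cite{alp}.

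\section{Problem Formulation and Algorithms}

\subsection{Problem Setup}

Let $X\in\R^{m\times n}$ and $r=\min\{m,n\}$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector. Each of $N$ nodes draws one stochastic gradient of a common objective $f$ per round. A method \emph{succeeds} if its output satisfies $\E\|\nabla f(\hat X)\|_*\le\varepsilon$.

\subsection{Algorithm Description}

\begin{definition}[Polarize-first method]\label{def:pf}
Real coefficients $w_{ikt}$ are fixed before the run. In round $k=1,\dots,K$, node $i$ queries a point $X_i^k$, receives a stochastic gradient $G_i^k$, and releases
\[
Q_i^k=\msgn(M_i^k),\qquad M_i^k=\sum_{t\le k}w_{ikt}G_i^t .
\]
The query points and the output are arbitrary measurable functions of all earlier releases of all nodes and of an independent random seed. The method is \emph{single-buffer} if $M_i^k=\beta_{ik}M_i^{k-1}+\eta_{ik}G_i^k$ with $M_i^0=0$ and prescribed $\beta_{ik},\eta_{ik}\ge0$.
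\end{definition}

Single-buffer methods include minibatching and heavy-ball momentum with any schedule. General filters also include Nesterov momentum, the interpolation used in Lion \cite{lion}, and several buffers. After the release one may use gossip, any SUDA backbone, a server, local steps, an outer optimizer or voting. The definition thus contains the no-tracking variant of \cite{suda}. It also contains LocalMuon, MuLoCo and SignMuon when the polar factor is exact and any weight decay is decoupled.

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$ for all $X,Y$, and $f(0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}[Gaussian oracle]\label{as:noise}
A query at $X$ returns $\nabla f(X)+\sigma Z(X)$. Here $Z(X)$ is a centered Gaussian matrix with $\E\|Z(X)\|_*^2\le1$, drawn independently for each node and round. The noise is \emph{additive} if its law does not depend on $X$.
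\end{assumption}

These conditions imply the smoothness and variance assumptions of \cite{suda}. Throughout,
\[
T=L\Delta/\varepsilon^2\ge1,\qquad R=\sigma/\varepsilon\ge1 .
\]

\section{Theoretical Analysis and Structural Consequences}

\subsection{Statement of Main Results}

The benchmark is minibatch Muon with averaging before polarization. It succeeds in $O(T(1+R^2/N))$ rounds in every dimension (Lemma~\ref{lem:descent}). For $N=1$ it is a single-buffer polarize-first method.

\begin{theorem}[No speedup for large matrices]\label{thm:large}
There are absolute constants $c,C>0$ with the following property. Let $N\ge1$, $T\ge C$ and $r\ge C(NTR)^6$. Every polarize-first method with $K\le cTR^2$ rounds fails on some instance satisfying Assumptions~\ref{as:smooth} and~\ref{as:noise}. Hence the minimax number of rounds is
\[
\Theta\bigl(L\Delta\sigma^2/\varepsilon^4\bigr),
\]
with constants independent of $N$.
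\end{theorem}

The Radon--Hurwitz function is $\rho(2^{4a+j}\cdot\text{odd})=8a+2^j$ for $0\le j\le3$, with the convention $\rho(k/2)=0$ for odd $k$. Put
\[
q=q(r)=\max_{1\le k\le r}\{\rho(k/2)+1\}.
\]
If $2^a\le r<2^{a+1}$, the maximum is attained at $k=2^a$, and $2a-1\le q\le2a+1$. The value $q=4$ does not occur. Define
\[
b_{\rm gen}=\max\Bigl\{1,\ \frac{R^2}N,\ \Bigl(\frac{R^q}N\Bigr)^{\frac2{q+2}}\Bigr\},\qquad
b_{\rm buf}=\begin{cases}b_{\rm gen},&r\le7,\\ \max\{b_{\rm gen},\,R^2N^{-2/(q-2)}\},&r\ge8.\end{cases}
\]

\begin{theorem}[Optimal speedup at fixed size]\label{thm:fixed}
Fix $m,n$ and let the noise be additive. Let $b_\star=b_{\rm gen}$ for the class of all polarize-first methods, and $b_\star=b_{\rm buf}$ for the class of single-buffer methods.
\begin{enumerate}
\item[(a)] For every law of $Z$ there is a constant $C_Z$ such that, for all $N,R,T$, some method in the class succeeds on every $f$ satisfying Assumption~\ref{as:smooth} within $C_ZTb_\star$ rounds.
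\item[(b)] There are a law of $Z$ and a constant $c_r>0$ such that, for all $N,R$ and $T\ge8$, every method in the class with fewer than $c_rb_\star$ rounds fails on some convex $f$ satisfying Assumption~\ref{as:smooth}.
\end{enumerate}
In both parts the method may know the law of $Z$ and all parameters.
\end{theorem}

Thus for each fixed $T\ge8$ the complexity under the worst noise law is $\Theta(b_\star)$, over the whole range of $N$ and $\sigma$. We first show that a polar factor can ignore the gradient entirely. We then prove the lower bounds and construct the matching method.

\subsection{When the Matrix Sign Ignores the Gradient}

We use two classical facts.
\begin{itemize}
\item[(F1)] If every nonzero member of a linear space of real symmetric $k\times k$ matrices is invertible, then the space has dimension at most $\rho(k/2)+1$ \cite{alp}.
\item[(F2)] If $r_0$ is a power of two and $q=q(r_0)$, there is a linear map $\Gamma$ from $\R^q$ to symmetric $r_0\times r_0$ matrices with $\Gamma(s)^2=|s|^2I$.
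\end{itemize}
For (F2) with $r_0\ge2$, the Radon--Hurwitz theorem \cite{radon} gives a linear family $E(x)$, $x\in\R^{q-1}$, of size $r_0/2$ with $E(x)^\top E(x)=|x|^2I$. Take $\Gamma(x,x_0)=\left(\begin{smallmatrix}x_0I&E(x)\\E(x)^\top&-x_0I\end{smallmatrix}\right)$. The case $r_0=1$ is trivial.

\begin{lemma}[Exact loss of the signal]\label{lem:blind}
If $A$ is symmetric and $\|A\|<|s|$, then $\msgn(\Gamma(s)\otimes I+I\otimes A)=\Gamma(s/|s|)\otimes I$.
\end{lemma}
\begin{proof}
With $O=\Gamma(s/|s|)$, the matrix equals $(O\otimes I)(|s|I+O\otimes A)$. The first factor is orthogonal and the second is symmetric positive definite.
\end{proof}

The signal $A$ is therefore visible only when the noise in a buffer nearly cancels. The next lemma bounds the probability of this event.

\begin{lemma}[Cancellation is rare]\label{lem:rare}
Let $g,g_1,g_2,\dots$ have law $N(0,I_q/q)$, where $g_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$.
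\begin{enumerate}
\item[(a)] $\Prob(|g|\le u)\le(\sqrt e\,u)^q$ for all $u>0$.
\item[(b)] Let $q\ge5$, and let $\beta_k\ge0$ and $\eta_k\in\R$ be predictable. Starting from zero, set $S_k=\beta_kS_{k-1}+\eta_kg_k$ and $W_k=\beta_kW_{k-1}+|\eta_k|$. Then for every integer $b\ge1$ and $\lambda>0$,
\[
\Prob\bigl(\exists k\le b:\ W_k>0,\ |S_k|\le\lambda W_k\bigr)\le(10\lambda\sqrt b)^{q-2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the Chernoff bound for a chi-square variable. For (b), put $p=q-2$, $A=12b$ and $\psi(y)=(A+|y|^{-2})^{p/2}$. Let $Y_k=S_k/W_k$ and $\psi_k=\psi(Y_k)$ if $W_k>0$, and let $\psi_k=A^{p/2}$ otherwise. We claim that
\begin{equation}\label{eq:super}
\E[\psi_k\mid\mathcal F_{k-1}]\le e^{12p/A}\psi_{k-1}.
\end{equation}
This is clear if $W_k=0$. Otherwise $Y_k=(1-\theta)Y_{k-1}\pm\theta g_k$ with predictable $\theta=|\eta_k|/W_k$, where $\theta=1$ if $W_{k-1}=0$. The case $\theta=0$ is also clear.

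\step{Large steps.} Let $\theta>1/2$. We have $\E|g|^{-p}=(q/2)^{q/2}/(q/2)!\le e^{q/2}$, so $(\E|g|^{-p})^{2/p}\le6$. The Gaussian measure of a ball of given radius is largest when the ball is centered. Together with Minkowski's inequality, this bounds the left side of \eqref{eq:super} by
\[
\E\psi(g/2)\le(A+24)^{p/2}\le e^{12p/A}A^{p/2}.
\]

\step{Small steps.} Let $0<\theta\le1/2$, $a=-\log(1-\theta)$ and $v^2=2a\theta/(2-\theta)$. Then $a^2/v^2\le a/\theta\le1.4$. The step has the law of the time-one transition of $dY=-aY\,du+vq^{-1/2}dB$, a diffusion that avoids the origin. With $x=1/(1+A|y|^2)$, differentiation gives
\[
-\ip{y}{\nabla\psi}=px\psi,\qquad \tr\nabla^2\psi=-p(q-4)Ax^2\psi .
\]
Since $(q-4)/(2q)\ge1/10$, the generator applied to $\psi$ is at most
$p\psi\,(ax-Av^2x^2/10)\le3.5\,p\psi/A$. It\^o's formula, localization and Fatou's lemma give \eqref{eq:super}.

Thus $e^{-pk/b}\psi_k$ is a nonnegative supermartingale. On the event in (b), some $\psi_k$ is at least $\lambda^{-p}$. The maximal inequality bounds its probability by $(e\lambda\sqrt{12b})^p$.
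\end{proof}

\subsection{Proof Ingredients and Main Proofs}

\subsubsection*{One-Step Descent}

\begin{lemma}[From directions to stationarity]\label{lem:descent}
Let $0<\kappa\le1$. Suppose a $b$-round routine returns, at any $X$, a matrix $D$ with $\|D\|\le1$ and
\begin{equation}\label{eq:dir}
\E\ip{\nabla f(X)}D\ge\kappa\bigl(\|\nabla f(X)\|_*-\varepsilon/2\bigr).
\end{equation}
Then $b\lceil8T/\kappa^2\rceil$ rounds suffice. In particular, averaging before polarization needs $O(T(1+R^2/N))$ rounds.
\end{lemma}
\begin{proof}
Take $H=\lceil8T/\kappa^2\rceil$ steps $X\leftarrow X-\alpha D$ from zero, with $\alpha=\kappa\varepsilon/(2L)$. Output one of the first $H$ iterates uniformly at random. Summing $f(X-\alpha D)\le f(X)-\alpha\ip{\nabla f(X)}D+L\alpha^2/2$ gives
\[
\E\|\nabla f(\hat X)\|_*\le\frac\varepsilon2+\frac\Delta{\kappa\alpha H}+\frac{L\alpha}{2\kappa}\le\varepsilon .
\]
For the last claim, let $\bar G$ average $Nb$ samples at $X$. Its noise has the law of $\sigma Z(X)/\sqrt{Nb}$. The standard inequality $\ip G{\msgn\bar G}\ge\|G\|_*-2\|G-\bar G\|_*$ \cite[Lemma 1]{suda} gives \eqref{eq:dir} with $\kappa=1$ and $b=\lceil16R^2/N\rceil$.
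\end{proof}

\subsubsection*{A Chain with One Active Block}

Until the end of the proof of Theorem~\ref{thm:large}, all constants are absolute. Link $j$ of the chain has angles $\theta_j\in\R^d$, which will occupy a matrix block, and a scalar $x_j$, which records whether the link has been passed.

Fix smooth functions $h,\varphi,s:\R\to\R$, bounded together with their first two derivatives, such that:
\begin{itemize}
\item $h'=1$ on $[-1,1]$;
\item $\varphi'\ge0$, $\varphi=0$ on $[-\frac12,\frac12]$, and $\varphi'(x)=1$ for $1\le|x|\le3$;
\item $0\le s\le1$, $s=0$ on $(-\infty,\frac14]$, and $s=1$ on $[\frac12,\infty)$.
\end{itemize}
For $\theta\in\R^d$ let $y(\theta)=d^{-1}\sum_l\cos\theta_l$ and $z(\theta)=d^{-1}\sum_l\cos2\theta_l$. For $x\in\R^J$, with $x_0=3$, define
\begin{align*}
e_j(x)&=(3-|x_{j-1}|)_+^2+\sum_{i\ge j}(|x_i|-1)_+^2,& a_j(x)&=(1-e_j(x))_+^2,\\
H(\theta_j,x_j)&=M_1y(\theta_j)+s(z(\theta_j))h(x_j),& F(\theta,x)&=-M_2\sum_{j=1}^J\varphi(x_j)-\sum_{j=1}^Ja_j(x)H(\theta_j,x_j),
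\end{align*}
where $M_1=4+8\|s'\|_\infty\|h\|_\infty$ and $M_2=1+4(M_1+\|h\|_\infty)+\|h'\|_\infty$.

\begin{lemma}[Properties of the chain]\label{lem:chain}
\begin{enumerate}
\item[(a)] At each $x$ at most one $a_j$ is nonzero. Also $0\le a_j\le1$, $|\nabla a_j|\le4$, and $\nabla a_j=0$ wherever $a_j\in\{0,1\}$.
\item[(b)] $|F|\le CJ$, $|\nabla_xF|\le C\sqrt J$ and $\|\nabla_{\theta_j}F\|_\infty\le Ca_j(x)/d$. Moreover, $\nabla F$ is $C$-Lipschitz from the norm $\max\{\|\theta\|_\infty,|x|\}$ to its dual.
\item[(c)] If $|x_J|\le1$, then either $\|\nabla_\theta F\|_1\ge1$, or $|\partial_{x_i}F|\ge1$ for some $i$ with $|x_i|\le3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $j<l$. Then $a_j>0$ forces $|x_{l-1}|<2$, whereas $a_l>0$ forces $|x_{l-1}|>2$. Near $x_{j-1}=0$ the function $a_j$ vanishes. Elsewhere $\nabla e_j$ is locally $2$-Lipschitz and $|\nabla e_j|=2\sqrt{e_j}$. This gives the remaining claims and shows that $\nabla a_j$ is $12$-Lipschitz.

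(b) The three bounds follow from (a). The gradients of $y$ and $z$ are bounded in $\ell_1$ and Lipschitz from $\ell_\infty$ to $\ell_1$. Hence each product $a_jH(\theta_j,x_j)$ has a $C$-Lipschitz gradient. When two points are compared, at most two of these products have a nonzero gradient at either point. The sum of the $\varphi(x_j)$ has a bounded diagonal Hessian.

(c) If $1<|x_i|<3$ for some $i$, then $\varphi'(x_i)=1$, and the choice of $M_2$ gives $\partial_{x_i}F\le-1$. Otherwise let $j$ be the least index with $|x_i|\le1$ for all $i\ge j$. Then $|x_{j-1}|\ge3$, so $a_j=1$, every other $a_l$ is zero, and all $\nabla a_l$ vanish. If $z(\theta_j)>1/2$, then $\partial_{x_j}F=-M_2\varphi'(x_j)-1\le-1$. If $z(\theta_j)\le1/2$, then
\[
\|\nabla y(\theta_j)\|_1\ge d^{-1}\sum_l\sin^2\theta_{jl}=\frac{1-z(\theta_j)}2\ge\frac14 .
\]
Since $\|\nabla z\|_1\le2$, the choice of $M_1$ gives $\|\nabla_{\theta_j}F\|_1\ge1$.
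\end{proof}

\subsubsection*{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
\step{Step 1: a random objective.}
Let $r_0$ be the power of two in $[8\sqrt NR,16\sqrt NR)$. In this proof $q=q(r_0)$, so $q\ge5$ and $2^{q-2}\ge r_0^2/8\ge8NR^2$.

Inside an $m\times n$ matrix choose $J$ square blocks of side $r_0d$ and one $1\times Jd$ block, on disjoint rows and columns. Index the rows and columns of a square block by $[r_0]\times[d]$. Let $\xi_{jl}(X)$ be the mean of the $r_0$ diagonal entries of block $j$ with second index $l$. Let $\omega(X)\in\R^{Jd}$ be the row block. Then $\max\{\|\xi\|_\infty,|\omega|\}\le\|X\|$. The gradient of a function of $(\xi,\omega)$ has blocks $r_0^{-1}I\otimes\diag(\nabla_{\xi_j})$ and $\nabla_\omega$, so its nuclear norm is $\|\nabla_\xi\|_1+|\nabla_\omega|$.

Draw independent secrets $(\vartheta_j,v_j)$. Here $\vartheta_j$ is uniform on $[0,2\pi)^d$, and $v_j$ is a uniform unit vector supported on the $j$th group of $d$ coordinates of $\R^{Jd}$. Fix a smooth radial map $P$ that is the identity on the unit ball, satisfies $|P|\le2$, and has first and second derivatives bounded by $C$. With $\Lambda$ a large constant times $\sqrt J$, set
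\[
\theta_j=\xi_j-\vartheta_j,\qquad x_j=\ip{v_j}{\Lambda P(\omega/\Lambda)},\qquad f_0(X)=F(\theta,x)+|\omega|^2/12 .
\]
By Lemma~\ref{lem:chain}(b), $f_0$ is $C_0$-smooth and $f_0(0)-\inf f_0\le C_0J$ for some $C_0\ge1$. The curvature of $P$ contributes only $C\sqrt J/\Lambda$ to the smoothness. Furthermore,
\begin{equation}\label{eq:large}
|x_J|\le1\quad\Longrightarrow\quad\|\nabla f_0(X)\|_*\ge1/2 .
\end{equation}
Indeed, if $|\omega|\le\Lambda$, then $\ip{v_i}{\nabla_\omega f_0}=\partial_{x_i}F+x_i/6$ and Lemma~\ref{lem:chain}(c) applies. If $|\omega|>\Lambda$, then $|\nabla_\omega f_0|\ge\Lambda/6-C\sqrt J\ge1$.

Put $\ell=4C_0\varepsilon/L$, $J=\lfloor T/(16C_0^2)\rfloor$ and $f(X)=4\varepsilon\ell f_0(X/\ell)$. Then $f$ satisfies Assumption~\ref{as:smooth}. From now on $\theta,x,\omega$ are evaluated at $X/\ell$.

\step{Step 2: the noise.}
For each query draw independent $g\sim N(0,I_q/q)$ and $g_0\sim N(0,1)$. The $j$th square block and the row block of $Z(X)$ are
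\[
\frac{a_j(x)}{2r_0d}\,\Gamma(g)\otimes I_d\qquad\text{and}\qquad c_0g_0\sum_j\nabla_\omega a_j,
\]
and the other entries are zero. For a small constant $c_0>0$ we have $\|Z\|_*\le(|g|+|g_0|)/2$, so Assumption~\ref{as:noise} holds.

For a link $j$, node $i$ and round $k$, write
\begin{equation}\label{eq:SW}
S=\sum_{t\le k}w_{ikt}\,a_j(x_i^t)\,g_i^t,\qquad W=\sum_{t\le k}|w_{ikt}|\,a_j(x_i^t),
\end{equation}
where $x_i^t\in\R^J$ belongs to the query $X_i^t$. By Lemma~\ref{lem:chain}(b), block $j$ of $M_i^k$ is $\frac\sigma{2r_0d}(\Gamma(S)\otimes I+I\otimes A)$, where $A$ is diagonal and $\|A\|\le\lambda W$. Here $\lambda=C_1/R$ for some $C_1\ge1$.

Say that link $j$ \emph{leaks} in round $k$ if $W>0$ and $|S|\le\lambda W$ at some node. Let $\nu_j\in\{1,\dots,K,\infty\}$ be the first such round. The matrix sign acts block by block. By Lemma~\ref{lem:blind}, block $j$ of every release before round $\nu_j$ equals $\msgn(\Gamma(S)\otimes I)$.

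\step{Step 3: a link cannot be guessed before it leaks.}
Regard the output as a query in round $K+1$. A query \emph{guesses} link $j$ if it is made in a round $k\le\nu_j$ and satisfies
\begin{equation}\label{eq:guess}
|x_j|\ge1/2\quad\text{or}\quad z(\theta_j)\ge1/4 .
\end{equation}
Fix $j$. Consider an auxiliary run in which $x_j$ and $H(\theta_j,x_j)$ are replaced by the constant zero in the definitions of the objective and the noise. Use the same seed, the same other secrets and the same vectors $g$. The queries of this run are independent of $(\vartheta_j,v_j)$. Evaluating the true quantities at any one of them gives
\begin{equation}\label{eq:moments}
\E y(\theta_j)^2=\E z(\theta_j)^2=\frac1{2d},\qquad\E x_j^2\le\frac{4\Lambda^2}d .
\end{equation}

Near a point at which \eqref{eq:guess} fails, all the functions $a_l$ are the same in the two runs, and the two versions of $F$ differ by $-M_1a_j(x)y(\theta_j)$. The gradients therefore differ only in block $j$ and, in the row block, by $-4\varepsilon M_1y(\theta_j)\nabla_\omega a_j$. By Lemma~\ref{lem:chain}(a), the second difference amounts to shifting $g_0$ by at most $C|y(\theta_j)|$. Draw the auxiliary $g_0$ independently of everything else, and then draw the true $g_0$ from a maximal coupling. The sampled row blocks then agree except with conditional probability $C|y(\theta_j)|$.

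By Step 2, the two runs have the same releases before the first leak of $j$, guess of $j$, or coupling failure. They also have the same queries in the round where the first of these events occurs. So a guess of $j$ requires a coupling failure or an auxiliary query satisfying \eqref{eq:guess}. By \eqref{eq:moments} and Markov's inequality, this has probability at most $CN(K+1)\sqrt{J/d}$.

Take $d=\lceil CN^2T^5R^4\rceil$ with $C$ large. Since $K\le TR^2$ and $J\le T$, with probability at least $7/8$ no link is guessed. The blocks fit in the matrix because $J(r_0+1)d\le C(NTR)^6$.

\step{Step 4: links leak slowly.}
Let $\mathcal F_k$ be generated by the secrets, the seed and the noise of the true run through round $k$. Put $\mu_0=0$. Let $\mu_j$ be the first round after $\mu_{j-1}$ in which link $j$ leaks when the sums \eqref{eq:SW} are restricted to $t>\mu_{j-1}$, with $\mu_j=\infty$ if there is none. These are stopping times. If no link is guessed, then for $j\ge2$ we have $a_j=0$ at all queries through round $\nu_{j-1}$. In that case $\mu_j=\nu_j$ for all $j$, by induction.

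Let $b=\lfloor(20\lambda)^{-2}\rfloor\le R^2$. Condition on $\mathcal F_{\mu_{j-1}}$, where $\mu_{j-1}<\infty$. For each node $i$ and each of the next $b$ rounds $k$, apply Lemma~\ref{lem:rare}(b) with $\beta_t=1$ and the predictable weights $\eta_t=w_{ikt}a_j(x_i^t)$. This gives
\[
\Prob(\mu_j\le\mu_{j-1}+b\mid\mathcal F_{\mu_{j-1}})\le Nb\,2^{-(q-2)}\le1/8,
\]
which also holds trivially if $b=0$. By Markov's inequality, with probability at least $3/4$ fewer than $J/2$ links satisfy $\mu_j\le\mu_{j-1}+b<\infty$. Then $\mu_J\ge J(b+1)/2>cTR^2\ge K$ for small $c$, so $\mu_J=\infty$.

With probability at least $5/8$, therefore, no link is guessed and $\nu_J=\infty$. On this event the output has $|x_J|<1/2$, and \eqref{eq:large} gives $\|\nabla f(\hat X)\|_*\ge2\varepsilon$. The expected error is at least $5\varepsilon/4$ on average over the secrets, and hence for some value of them. The matching upper bound is Lemma~\ref{lem:descent} with $N=1$.
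\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Let $r_0$ be the largest power of two not exceeding $r$. Take $Z=\Gamma(g)/r_0$, padded by zeros, with $g\sim N(0,I_q/q)$. Then $\|Z\|_*=|g|$.

Let $\phi'(x)=-4\varepsilon$ for $x\le0$ and $\phi'(x)=-(4\varepsilon-Lx)_+$ for $x\ge0$. If $\|U\|_*=1$, the functions $f_\pm(X)=\phi(\pm\ip UX)$ are convex and $L$-smooth, with initial gap $8\varepsilon^2/L\le\Delta$. At every point one of them has gradient norm $4\varepsilon$. So a method fails on one of them whenever its two output laws are at total variation distance less than $1/2$. This already excludes $K=0$.

First take $U=\Gamma(1,0,\dots,0)/r_0$. Even a raw sample contributes at most $32q/R^2$ to the Kullback--Leibler divergence between the two runs. Pinsker's inequality forces $K\ge c_rR^2/N$.

Next take $U=I/r_0$, and use the same seed and noise in both runs. Then $M_i^k=(\sigma\Gamma(S)+uI)/r_0$ with $|u|\le4\varepsilon W$, where $S=\sum_tw_{ikt}g_i^t$ and $W=\sum_t|w_{ikt}|$ are the same in the two runs. Let $\lambda=4/R$. By Lemma~\ref{lem:blind}, the outputs coincide unless $W>0$ and $|S|\le\lambda W$ for some $i,k$. Since $W\le\sqrt K(\sum_tw_{ikt}^2)^{1/2}$, Lemma~\ref{lem:rare}(a) bounds the probability of this event by $NK(\lambda\sqrt{eK})^q$. Success therefore requires $K\ge c(R^q/N)^{2/(q+2)}$.

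For a single buffer and $r\ge8$, Lemma~\ref{lem:rare}(b) also bounds this probability by $N(10\lambda\sqrt K)^{q-2}$. Success then requires $K\ge cR^2N^{-2/(q-2)}$.
\end{proof}

\subsubsection*{Directions Missed by the Average Message}

We turn to Theorem~\ref{thm:fixed}(a). Constants may now depend on $m,n$ and the law of $Z$. Assume $m\ge n$, transposing if necessary. Write $Z=\A g$ with $\A$ linear, $g\sim N(0,I_d)$ and $d\ge q+2$; the map $\A$ need not be injective. Define
\[
\Phi(G)=\E\|G+Z\|_*,\qquad\delta(Y;G)=\|Y+G\|_*+\|Y-G\|_*-2\|Y\|_*\ge0 .
\]
The function $\Phi$ is convex and even. Its subgradients have operator norm at most one, and $\E\msgn(G+Z)\in\partial\Phi(G)$. Also $\Phi(G)>\Phi(0)$ for $G\ne0$, because $\delta(Y;G)>0$ for $Y$ near zero.

A \emph{direction} is a matrix $U$ with $\|U\|_*=1$. Call it \emph{silent} if there are $t_j\downarrow0$ and matrices $B_j=o(t_j)$ and $U_j\to U$ such that
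\[
\E\,\delta(Z+B_j;t_jU_j)=o(t_j^2).
\]
The set $\mathcal N$ of silent directions is compact, by a diagonal argument. Distances to $\mathcal N$ are measured in nuclear norm and are infinite if $\mathcal N$ is empty.

A semialgebraic set is a finite union of smooth manifolds \cite{bcr}. By transversality, a semialgebraic cone of dimension less than $d-q$ contains no nonzero point of a generic $(q+1)$-dimensional subspace. Likewise, a closed semialgebraic set of dimension at most $d-2$ has connected complement. A \emph{disc} will mean a smoothly embedded closed ball of dimension $d-q$ in $\R^d$.

\begin{lemma}[Structure of a silent direction]\label{lem:structure}
Let $U$ be silent.
\begin{enumerate}
\item[(a)] For every $g$ there is $Q\in\partial\|\A g\|_*$ with $\ip UQ=0$.
\item[(b)] There are $a>0$ and a disc $\mathcal P$ such that, for every $g\in\mathcal P$, some $Q\in\partial\|\A g\|_*$ has $\ip UQ\ge a$.
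\end{enumerate}
Here $\partial\|Y\|_*=\{Q:\|Q\|\le1,\ \ip YQ=\|Y\|_*\}$.
\end{lemma}
\begin{proof}
Change orthonormal bases so that $U=\left(\begin{smallmatrix}\Sigma&0\\0&0\end{smallmatrix}\right)$, with $\Sigma$ diagonal and positive definite. Let $a$ be its smallest diagonal entry, and write $Y=\A g$.

\step{Step 1: a symmetric subgradient.}
By Fatou's lemma, for almost every $g$ we have $\delta(Y+B_j;t_jU_j)=o(t_j^2)$ along a subsequence. Choose $Q_j\in\partial\|Y+B_j\|_*$ with orthonormal columns, and pass to a limit $Q\in\partial\|Y\|_*$. For a skew-symmetric $\Omega\in\R^{m\times m}$, bound $\|Y+B_j\pm t_jU_j\|_*$ from below by the inner product with $e^{\pm t_j\Omega}Q_j$. Dividing the resulting bound on $\delta$ by $t_j^2$ and taking limits gives
\[
0\ge2\ip U{\Omega Q}+\ip Y{\Omega^2Q}.
\]
Rescaling $\Omega$ by small numbers of either sign yields $\ip U{\Omega Q}=0$. Hence $UQ^\top$ is symmetric.

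In blocks, this says that $Q_{21}=0$ and $Q_{11}\Sigma$ is symmetric. Since $Q$ has orthonormal columns, $Q_{11}$ is orthogonal and $Q_{12}=0$. Now $Q_{11}\Sigma$ is the polar decomposition of an invertible symmetric matrix, so $Q_{11}$ is symmetric and commutes with $\Sigma$. In particular, $\tr(\Sigma Q_{11})$ lies in the finite set $\{\sum_i\pm\Sigma_{ii}\}$.

\step{Step 2: the norm splits.}
Let $S(g)=(Y_{11}+Y_{11}^\top)/2$. For almost every $g$,
\[
\|Y\|_*=\ip{S(g)}{Q_{11}}+\ip{Y_{22}}{Q_{22}}\le\|S(g)\|_*+\|Y_{22}\|_*\le\|Y\|_* .
\]
The last inequality follows by testing $Y$ against $\diag(\msgn S(g),\msgn Y_{22})$. By continuity, $\|Y\|_*=\|S(g)\|_*+\|Y_{22}\|_*$ for all $g$. Thus $\diag(E,\msgn Y_{22})\in\partial\|Y\|_*$ for every symmetric $E\in\partial\|S(g)\|_*$.

Put $\chi(g)=\tr(\Sigma\msgn S(g))$ and $\mathcal C=\{g:\det S(g)=0\}$. If $g\in\mathcal C$, let $v$ be a unit vector in the kernel of $S(g)$. The choices $E=\msgn S(g)\pm vv^\top$ give subgradients $Q_\pm$ with
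\begin{equation}\label{eq:kink}
\ip U{Q_\pm}=\chi(g)\pm v^\top\Sigma v,\qquad v^\top\Sigma v\ge a .
\end{equation}

\step{Step 3: proof of (b).}
The matrices $S(g)$ have side at most $r$. By (F1), every $(q+1)$-dimensional subspace of $\R^d$ contains a nonzero point of $\mathcal C$. Hence $\dim\mathcal C\ge d-q$. As $\mathcal C=-\mathcal C$ and $\chi$ is odd, the semialgebraic set $\mathcal C\cap\{\chi\ge0\}$ has the same dimension. It contains a disc, and \eqref{eq:kink} proves (b).

\step{Step 4: proof of (a).}
By \eqref{eq:kink}, $\delta(\A g;tU)\ge2at$ for $g\in\mathcal C$ and $t>0$. Since $\delta$ is Lipschitz, for small $c$ and large $j$ we have $\delta(\A g+B_j;t_jU_j)\ge at_j$ whenever $\dist(g,\mathcal C)\le ct_j$. If $\dim\mathcal C\ge d-1$, this event has probability at least a constant times $t_j$, which contradicts silence.

So the complement of $\mathcal C$ is open, dense and connected. On it $\chi$ is continuous. By Step 2, $Q_{11}=\msgn S(g)$ almost everywhere on it, so by Step 1 $\chi$ takes finitely many values there. It is therefore constant, and being odd it is zero. This proves (a) off $\mathcal C$. Taking limits of subgradients proves it on $\mathcal C$.
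\end{proof}

\begin{lemma}[Messages are one-sided near silent directions]\label{lem:onesided}
There are $\eta\in(0,1)$ and finitely many discs such that the following hold for every direction $U$.
\begin{enumerate}
\item[(a)] $\ip U{\msgn(\A g+tU)}\ge-\dist(U,\mathcal N)$ for all $g$ and $t>0$.
\item[(b)] If $\dist(U,\mathcal N)<\eta$, then for one of the discs $\mathcal P$ we have $\ip U{\msgn(\A g+tU)}\ge\eta$ whenever $t>0$ and $\dist(g,\mathcal P)\le\eta t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any $Y,Y'$ and $Q\in\partial\|Y'\|_*$, convexity gives
\[
t\ip U{\msgn(Y+tU)}\ge\|Y+tU\|_*-\|Y\|_*\ge t\ip UQ-2\|Y-Y'\|_* .
\]
For (a), take $Y'=Y=\A g$ and apply Lemma~\ref{lem:structure}(a) to a nearest silent direction. For (b), cover $\mathcal N$ by finitely many balls with centers $U_l\in\mathcal N$ and radii $a_l/4$, where $a_l$ and $\mathcal P_l$ come from Lemma~\ref{lem:structure}(b). If $\eta\le\min_la_l/4$, then $\|U-U_l\|_*\le a_l/2$ for some $l$. Take $Y'=\A g'$ with $g'\in\mathcal P_l$ nearest to $g$. The inner product is then at least $a_l/2-C\eta$, which exceeds $\eta$ if $\eta$ is small.
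\end{proof}

\subsubsection*{An Aggregation Rule That Uses Rare Messages}

The rule receives an average message $\mu$ and a nonempty finite set $\mathcal Q$ of matrices of operator norm at most one. Given $\zeta,\tau>0$, call a direction $U$ \emph{consistent} with these data if:
\begin{enumerate}
\item[(i)] for some $t\ge\tau$, an element of $\partial\Phi(tU)$ is within $\zeta\tau$ of $\mu$ in Frobenius norm;
\item[(ii)] $\ip UQ\ge-\dist(U,\mathcal N)$ for all $Q\in\mathcal Q$;
\item[(iii)] if $\dist(U,\mathcal N)<\eta$, then $\ip UQ\ge\eta$ for some $Q\in\mathcal Q$.
\end{enumerate}
The data need not determine the direction of the gradient. They do determine a step that makes progress for every consistent direction.

\begin{lemma}[A common descent step]\label{lem:common}
There are $\kappa,\zeta,\tau_0\in(0,1)$ such that, for all $\tau\le\tau_0$ and all data, some $D$ with $\|D\|\le1$ satisfies $\ip UD\ge3\kappa$ for every consistent $U$.
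\end{lemma}
\begin{proof}
By separation and the duality of the two norms, it suffices to bound the convex hull of the consistent directions away from zero. Suppose this is impossible. By Carath\'eodory's theorem there is a sequence of data with $\zeta,\tau\to0$, each having at most $mn+1$ consistent directions $U_i$ and convex weights $\alpha_i$, such that
\begin{equation}\label{eq:cancel}
\textstyle\sum_i\alpha_iU_i\to0 .
\end{equation}
We suppress the index of the sequence. Pass to a subsequence on which all $U_i$ and $\alpha_i$ converge, and discard the terms with $\alpha_i\to0$. Then \eqref{eq:cancel} still holds and $\sum_i\alpha_i\le1$. Let $t_i\ge\tau$ and $\mu_i\in\partial\Phi(t_iU_i)$ be as in (i), and put $t=\min_it_i$.

\step{Step 1: $t\to0$.}
The $\mu_i$ are bounded and within $\zeta\tau$ of $\mu$, so $\sum_i\alpha_i\ip{U_i}{\mu_i}\to0$. By convexity, $\ip{U_i}{\mu_i}\ge(\Phi(tU_i)-\Phi(0))/t$. This quotient is positive, continuous in $U_i$ and nondecreasing in $t$. Hence $t\to0$.

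\step{Step 2: every limit direction is silent.}
Set
\[
B=\frac{\sum_i\alpha_iU_i}{\sum_i\alpha_i/t_i},\qquad V_i=U_i-B/t_i .
\]
Then $B=o(t)$, $V_i-U_i\to0$, $B+t_iV_i=t_iU_i$ and $\sum_i\alpha_iV_i=0$. Choose $\mu_B\in\partial\Phi(B)$ and let $\Psi(V)=\Phi(B+V)-\Phi(B)-\ip{\mu_B}V$. This function is convex and nonnegative, and $\Psi(0)=0$. Therefore
\[
\sum_i\alpha_i\frac{\Psi(tV_i)}t\le\sum_i\alpha_i\frac{\Psi(t_iV_i)}{t_i}\le\sum_i\alpha_i\ip{\mu_i-\mu_B}{V_i}=\sum_i\alpha_i\ip{\mu_i-\mu}{V_i}=O(\zeta\tau)=o(t).
\]
So $\Psi(tV_i)=o(t^2)$ for every $i$. Since $-\alpha_iV_i=\sum_{l\ne i}\alpha_lV_l$, convexity gives
\[
\E\,\delta(Z+B;t\alpha_iV_i)=\Psi(t\alpha_iV_i)+\Psi(-t\alpha_iV_i)\le\sum_l\alpha_l\Psi(tV_l)=o(t^2).
\]
The limit of each $U_i$ is thus silent.

\step{Step 3: the contradiction.}
Now $\dist(U_i,\mathcal N)\to0$ for all $i$. By (iii), eventually some $Q\in\mathcal Q$ has $\ip{U_1}Q\ge\eta$. By (ii), $\ip{\sum_i\alpha_iU_i}Q\ge\alpha_1\eta-o(1)$. This contradicts \eqref{eq:cancel}.
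\end{proof}

It remains to estimate how often a node produces the message required in (iii).

\begin{lemma}[Reaching a disc]\label{lem:hit}
Let $\mathcal P_u$ be the $u$-neighborhood of a fixed disc, where $0<u\le1$. Let $g_t\sim N(0,I_d)$ be independent, and let $Y_l=b^{-1/2}\sum_{t\le b+l}g_t$ for $0\le l\le b$. There is $c>0$, independent of $b$ and $u$, such that:
\begin{enumerate}
\item[(a)] $\Prob(Y_0+g_{b+l}\in\mathcal P_u\text{ for some }1\le l\le b)\ge c\min\{1,bu^q\}$;
\item[(b)] $\Prob(Y_l\in\mathcal P_u\text{ for some }1\le l\le b)$ is at least $cu^q$, and at least $c\min\{u^{q-2},bu^q\}$ if $q\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bounded set $\mathcal P_u$ has volume of order $u^q$. Its intersection with any ball of radius $v\in[u,1]$ has volume at most $Cu^qv^{d-q}$. For (a), condition on $Y_0$ with $|Y_0|\le1$. The $b$ trials are then independent, and each succeeds with probability at least $cu^q$.

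For (b), each $Y_l$ lies in $\mathcal P_u$ with probability of order $u^q$. Let $q\ge3$, $s=\lceil bu^2\rceil$ and $M=\lfloor b/s\rfloor\ge\min\{b,u^{-2}\}/4$. Let $H$ count the visits at times $s,2s,\dots,Ms$. The increment over $j$ such intervals has covariance $v^2I$ with $ju^2\le v^2\le1$. Summing the volume bound over a grid of mesh $v$ shows that, from any starting point, it lands in $\mathcal P_u$ with probability at most $C(u/v)^q\le Cj^{-q/2}$. This sequence is summable, so $\E H^2\le C\,\E H$. Hence $\Prob(H>0)\ge(\E H)^2/\E H^2\ge cMu^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Take $\eta,\kappa,\zeta,\tau_0$ from Lemmas~\ref{lem:onesided} and~\ref{lem:common}. For a large constant $C_2$, put
\[
\varepsilon'=\kappa\varepsilon/4,\qquad b=\lceil C_2b_\star\rceil,\qquad\tau=\sqrt b\,\varepsilon'/\sigma .
\]
If $\tau>\tau_0$, then $R^2=O(b_\star)$ and minibatch Muon on one node suffices. Assume $\tau\le\tau_0$. At the current point $X$, run the following $2b$-round routine.
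\begin{enumerate}
\item Each node draws $G^1,\dots,G^{2b}$ at $X$. In round $b$ it releases $\msgn(\sum_{t\le b}G^t)$. Let $\mu$ be the average of these $N$ messages.
\item In round $b+l$, for $1\le l\le b$, the node releases $\msgn(b^{-1/2}\sum_{t\le b}G^t+G^{b+l})$ in the general class, or $\msgn(\sum_{t\le b+l}G^t)$ in the single-buffer class. Let $\mathcal Q$ collect these $Nb$ messages.
\item From a fixed finite $\kappa$-net of the operator-norm unit ball, return the first $D$ with $\ip UD\ge2\kappa$ for all consistent $U$. It exists by Lemma~\ref{lem:common}.
\end{enumerate}

Suppose $\|\nabla f(X)\|_*\ge\varepsilon'$, and let $U$ be the direction of $\nabla f(X)$. Put $t=\sqrt b\|\nabla f(X)\|_*/\sigma\ge\tau$. Then $\mu$ averages $N$ independent copies of $\msgn(Z+tU)$, so (i) fails with probability at most $r/(N\zeta^2\tau^2)$.

In the notation of Lemma~\ref{lem:hit}, each later message is $\msgn(\A(Y_0+g_{b+l})+t'U)$ or $\msgn(\A Y_l+t'U)$ for some $t'\ge\tau$. By Lemma~\ref{lem:onesided}, (ii) always holds. Condition (iii) fails with probability at most $e^{-Np}$, where $p$ is the relevant bound of Lemma~\ref{lem:hit} at $u=\eta\tau$.

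By the definition of $b_\star$, we can make $N\tau^2$ and $Nb\tau^q$ as large as we wish by increasing $C_2$, uniformly in $N$ and $R$. The same is true of $N\tau^{q-2}$ in the single-buffer class when $q\ge5$. Since $\tau\le1$, we also have $N\ge N\tau\ge N\tau^2$, which covers the remaining cases. So $Np$ is large as well, and we can choose $C_2$ so that $U$ is consistent with probability at least $1-\kappa/3$. Then $\E\ip UD\ge\kappa$.

If instead $\|\nabla f(X)\|_*<\varepsilon'$, then $\ip{\nabla f(X)}D\ge-\varepsilon'\ge\kappa(\|\nabla f(X)\|_*-\varepsilon/2)$. Thus \eqref{eq:dir} holds in both cases, and Lemma~\ref{lem:descent} completes the proof.
\end{proof}

No server is needed for this method. On a connected graph the nodes can forward all messages and compute the same $D$, at an additional cost of one graph diameter of rounds per descent step.

\subsection{Boundary of Linear Speedup: Matrix Size and Network Size}

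Fix $T\ge8$. Define the speedup as the ratio of the optimal number of rounds for one node to that for $N$ nodes. Since $b_\star=R^2$ when $N=1$, Theorem~\ref{thm:fixed} gives the following.

\begin{corollary}[Speedup laws]\label{cor:laws}
Under the noise law of Theorem~\ref{thm:fixed}(b), the speedup of general polarize-first methods has order
\[
\min\{N,\ R^2,\ (NR^2)^{2/(q+2)}\}.
\]
For $r\ge2$ it is linear exactly in the range $N=O(R^{4/q})$. For single-buffer methods the same formula holds if $r\le7$. If $r\ge8$, the minimum also includes $N^{2/(q-2)}$, and this term is the smallest once $R\ge N^{2/(q-2)}$.
\end{corollary}

\begin{center}
\begin{tabular}{lccccc}
\toprule
Smaller side $r$ & $1$--$3$ & $4$--$7$ & $8$--$15$ & $16$--$31$ & $4096$--$8191$\\
\midrule
$q(r)$ & $\le2$ & $3$ & $5$ & $9$ & $25$\\
General filters: linear speedup up to $N\asymp$ & $R^2$ & $R^{4/3}$ & $R^{4/5}$ & $R^{4/9}$ & $R^{4/25}$\\
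One buffer: speedup as $R\to\infty$ & $N$ & $N$ & $N^{2/3}$ & $N^{2/7}$ & $N^{2/23}$\\
\bottomrule
\end{tabular}
\end{center}

For vectors, the shape used in \cite[Proposition 6]{suda}, polarizing first therefore costs only a constant factor under any fixed Gaussian law. The range of linear speedup first shrinks at $4\times4$ matrices. For ordinary momentum, linear speedup is lost from $8\times8$ onwards.

\subsection{Averaging Before Polarization: Groups of Nodes}

Systems such as MuLoCo average raw gradients inside a replica and exchange only polarized updates between replicas. To model this, split the nodes into groups of size $s$. Allow $M_i^k$ in Definition~\ref{def:pf} to be any prescribed linear combination of the samples drawn so far in the group of node $i$.

\begin{corollary}[Speedup equals group size]\label{cor:groups}
Under the conditions of Theorem~\ref{thm:large}, and for $s\le R^2$, the minimax number of rounds of such methods is $\Theta(TR^2/s)$, whatever the number of groups.
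\end{corollary}
\begin{proof}
One group attains the upper bound by Lemma~\ref{lem:descent}. For the lower bound, simulate each group by one node. A round of the group takes $s$ rounds to make its queries and $s$ further rounds to release its messages. A $K$-round method becomes a polarize-first method with $2sK$ rounds, to which Theorem~\ref{thm:large} applies.
\end{proof}

\subsection{Scope of the Bounds}

The lower bounds concern the exact matrix sign and filters chosen in advance. Adding noise or an error-feedback term before polarization leaves the model, as do filters that adapt to the observed messages. The covariance in Theorem~\ref{thm:large} depends on the query point. The two bounds in Theorem~\ref{thm:fixed} differ by a factor of order $T$, so they determine the dependence on $N$ and $\sigma$ but not on $L\Delta/\varepsilon^2$. We do not claim that $C_Z$ is uniform over covariances, or that the aggregation rule is computationally efficient.

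The hard covariances are singular, and for unrestricted aggregation at fixed size this is necessary. If $Z$ has full support, the map $S$ in Lemma~\ref{lem:structure} is onto the symmetric matrices. Then $\dim\mathcal C=d-1$, and Step 4 of that proof shows that no direction is silent. Condition (iii) becomes vacuous, so $C_ZT(1+R^2/N)$ rounds suffice.

\section{Conclusion}

The boundary proposed in \cite{suda} holds for every method that sees gradients only through polar factors of prescribed local filters. For large matrices such a method gains at most a constant factor from a network in the worst case, even with identical data, Gaussian noise and free communication. At fixed size, the Radon--Hurwitz numbers determine the optimal gain. A worst-case guarantee of linear speedup for large matrices must therefore come from a change at or before polarization, such as tracking or pooling raw gradients.

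Natural next questions are the corresponding law for inexact polar factors, constants that are uniform over covariances, and efficient aggregation rules that attain Theorem~\ref{thm:fixed}.

\end{document}
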